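# Model-Free Dynamic Contextual Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts prices to customers described by covariates and sees only whether each one buys. Square-root regret for this problem is usually derived from a model of valuations. We show that a weak property of *average* revenue is enough, for any joint distribution of covariates and valuations. Suppose that from every policy in a convex class there is a line segment whose final $\alpha$ fraction halves the revenue gap. Then pricing reduces to contextual bandits with $O(\alpha^{-1}\log n)$ arms. The regret over $n$ customers is $\tilde O(\sqrt{n\log N/\alpha})$, where $N$ is a covering number of the class.

For $d$-dimensional log-linear policies this is $\tilde O(\sqrt{dn/\alpha})$, and we prove a matching lower bound. For a quadratic revenue peak with condition number $\kappa$, the minimax regret is $\tilde\Theta(\kappa^{1/4}\sqrt{dn})$. One variant of our policy handles adversarial covariates. Another keeps the optimal worst-case rate when the assumption fails. If learning parity with noise is hard, no polynomial-time policy has such a guarantee.

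## 1 Introduction

A platform that personalizes prices typically fixes a family of pricing rules and searches it by experiment. Theory supports this practice mostly when the family comes from a correct model of demand. Shah, Blanchet and Johari (2019) assume that the logarithm of the valuation is linear in $d$ covariates, up to an independent residual with unknown distribution. They give a regret bound of $\tilde O(d^{11/4}\sqrt n)$. Their smoothness assumption is unusual: it concerns the average revenue of a pricing rule as a function of the rule's parameters. That function exists whether or not any model holds. We ask whether its shape alone controls regret, and which feature of the shape matters.

Our answer is general in three respects. *First*, covariates and valuations have an arbitrary joint distribution. An individual customer's revenue curve may be multimodal or discontinuous, and the best rule in the family may misprice every customer.

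*Second*, the family can be any bounded convex class of functions. Its complexity enters only through the logarithm of a covering number.

*Third*, the condition on average revenue is one-dimensional. From each rule there must be one line segment whose far end is substantially better. The seller does not know the direction or the length of this segment. Revenue may behave arbitrarily in every other direction, and along most of the segment itself.

The difficulty is discretization. A price grid fine enough for $\sqrt n$ regret has too many points to explore. A coarser grid turns each rule into a step function outside the class, about which we have assumed nothing. We resolve this with a geometric ladder of prices, centered at an incumbent rule and shifted by a random phase. The ladder has logarithmically many rungs. Rounding a rule to it has exactly the same expected revenue as moving that rule a small random fraction of the way toward the incumbent. One finite-armed experiment therefore performs a line search in all directions at once. This is a strong form of the "free exploration" identified by Shah et al.

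Theorem 1 gives the resulting bound. Theorem 2 shows that it determines the minimax regret for log-linear policies up to logarithms. Theorem 3 shows that the computational cost cannot be made polynomial, under a standard assumption. Theorems 4 and 5 treat adversarial covariates and failure of the line condition.

### 1.1 Related work

**Non-contextual dynamic pricing.** Kleinberg and Leighton (2003) obtain regret $\tilde\Theta(\sqrt n)$ when revenue has a quadratic peak, and $\tilde\Theta(n^{2/3})$ in the worst case. Auer et al. (2007) treat more general peaks in one-dimensional bandits. Our results show that the one-dimensional exponents persist for $d$-dimensional policy classes with no model.

**Contextual dynamic pricing.** Table 1 summarizes the closest results.

1. Shah et al. (2019) are our starting point. We remove their valuation model, weaken their smoothness assumption, and replace $d^{11/4}$ by $\sqrt d$. We also obtain, with a different policy, the rate they conjectured for adversarial covariates.
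2. Wang and Chen (2025) and Fan et al. (2026) assume linear valuations with independent noise, and a quadratic peak for every customer. For $\beta$-smooth noise the latter obtain $\tilde O(n^{(2\beta-1)/(4\beta-3)}+\sqrt{dn})$. Xu and Wang (2026) and Gong et al. (2026) keep the linear model and drop the peak condition.
3. Chen and Gallego (2021) and Akhavan et al. (2024) allow nonparametric dependence on covariates. They impose regularity on the reward curve at every covariate.
4. Xu and Wang (2022) compete with the best linear policy under no model. They show that the worst-case regret is $\tilde\Theta(d^{1/3}n^{2/3})$.

**Learning techniques.** The closest model-free result is due to Krishnamurthy et al. (2020), who smooth actions with a fixed bandwidth. Their instance-dependent bound involves the range of actions taken at a covariate by all near-optimal policies together. For linear policies, a Euclidean quadratic peak and well-conditioned covariates, one can extract $\tilde O(d^{3/4}\sqrt n)$ from it. For richer classes that range need not shrink, and the bound gives $n^{3/5}$ even with a quadratic peak. No such quantity appears in our bound.

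Smoothing along a segment toward a center comes from the kernel method for convex bandits of Bubeck, Lee and Eldan (2017). So does the idea of a self-consistent random center, which we use in Theorem 4. Saha et al. (2021) apply that kernel to scalar predictions, with a convex loss in every round. Randomly shifted geometric rounding is a familiar device in approximation algorithms. Our observation is that it implements segment smoothing exactly with finitely many arms, so that neither concavity nor any condition on individual customers is needed.

| | No valuation model | Condition on revenue | Regret, up to logarithms |
|---|:-:|---|---|
| Shah et al. (2019) | | quadratic peak, on average | $d^{11/4}\sqrt n$ |
| Fan et al. (2026) | | quadratic peak, every customer | $n^{\frac{2\beta-1}{4\beta-3}}+\sqrt{dn}$ |
| Saha et al. (2021) | ✓ | concave, every round | $\sqrt{dn}$ |
| Xu and Wang (2022) | ✓ | none | $d^{1/3}n^{2/3}$ |
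| This paper | ✓ | one good segment, on average | $\sqrt{dn/\alpha}$ |

*Table 1: Assumptions and regret for $d$-dimensional problems.*

## 2 Preliminaries

We describe the model and the benchmark, and then state the condition on revenue.

### 2.1 Model

At each time $t\in\{1,\dots,n\}$, where $n\ge2$, a customer arrives with covariate $X_t\in\mathcal X$ and valuation $V_t\ge0$. The seller sees $X_t$, chooses an *index* $u_t\in\mathbb R$, and posts the price $\psi(u_t)$. It then sees only $Y_t=\mathbf 1\{V_t\ge\psi(u_t)\}$. The seller may randomize.

The known map $\psi:\mathbb R\to[0,1]$ is nondecreasing and 1-Lipschitz. Taking $\psi(u)=\min(e^u,1)$ makes the index a log-price. Clipping $u$ to $[0,1]$ makes it the price itself.

The revenue from index $u$ is $y_t(u)=\psi(u)\mathbf 1\{V_t\ge\psi(u)\}$, and we write $y_t=y_t(u_t)$. Lowering a price never loses a sale, so
$$y_t(u')\ge y_t(u)-(u-u')\qquad\text{for }u'\le u.\tag{1}$$

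**A1.** The pairs $(X_t,V_t)$ are i.i.d., with an arbitrary unknown distribution.

Set $\delta=1/n$. A $\delta$-net of a function class is a subset that approximates every member to within $\delta$ in the supremum norm.

**A2.** The seller knows a convex class $\mathcal G$ of measurable functions $\mathcal X\to[-B,B]$, with $B\ge1$. It also knows a class of *targets* $\mathcal H\subset\mathcal G$ such that $h-2\delta\in\mathcal G$ for every $h\in\mathcal H$. The class $\mathcal H$ has a $\delta$-net of size at most $N$, where $N\ge3$.

The default choice is $\mathcal H=\{h\in\mathcal G:h-2\delta\in\mathcal G\}$, which only asks for room to make a tiny markdown. A smaller $\mathcal H$ can express knowledge such as sparsity, and it need not be convex.

Write $\ell=\ln(8Bn)$. If $\mathcal G$ lies in a $d$-dimensional space of functions, as linear and log-linear policies do, a volume argument gives nets of size at most $(1+2Bn)^d$. We may then take $\ln N\le d\ell$. The notation $\tilde O$ hides powers of $\ell$.

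### 2.2 The oracle and regret

For a function $g$ let $r(g)=\mathbb E[y_1(g(X_1))]$. Define
$$r^*=\sup_{g\in\mathcal G}r(g),\qquad \Delta(g)=r^*-r(g).$$
The Oracle knows the joint distribution and is restricted to $\mathcal G$, so its value is $r^*$ per customer. The regret is
$$R_n=nr^*-\sum_{t=1}^n y_t .$$

### 2.3 Line assumption

Let $\alpha\in(0,\tfrac12]$ and $\varepsilon\ge0$.

**A3.** For every $g\in\mathcal G$ there is a target $h\in\mathcal H$ such that
$$\Delta\big(g+s(h-g)\big)\le\tfrac12\Delta(g)+\varepsilon\qquad\text{for all }s\in[1-\alpha,1].$$

The target may depend on $g$, so there may be many optimal policies. The assumption involves no norm, derivative or length scale. Every distribution satisfies it for some $\varepsilon\le1$, and our policies do not need to know $\varepsilon$. The case of most interest is $\varepsilon=0$.

### 2.4 Connection to assumptions in Shah et al. (2019)

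Let $g_\theta$ depend affinely on $\theta$. We say that revenue has a *quadratic peak* at $\theta^*$ if, for some seminorm,
$$\kappa_1\|\theta-\theta^*\|^2\le\Delta(g_\theta)\le\kappa_2\|\theta-\theta^*\|^2.\tag{2}$$
Put $\kappa=\kappa_2/\kappa_1$. If $g_{\theta^*}\in\mathcal H$, then A3 holds with $\alpha=1/(2\sqrt\kappa)$ and $\varepsilon=0$. The seller need not know the seminorm. Appendix A proves this and gives further examples.

Shah et al. use prices $ze^{\theta^\top x}$, with $z$ in an interval $[z_{\min},z_{\max}]\subset(0,1]$. The log-price is affine in $(\ln z,\theta)$, and
$$z_{\min}|\ln z-\ln z^*|\le|z-z^*|\le|\ln z-\ln z^*|.$$
Their smoothness assumption therefore implies (2) in the maximum norm on $(\ln z,\theta)$, with their $\kappa_1$ multiplied by $z_{\min}^2$. The optimum is a target once $z^*\ge e^{2/n}z_{\min}$.

Their analysis is phrased in terms of $r$, which suggested our question. It does not directly give a model-free result. It compares the rewards collected when a parameter cell is "checked" with the values of $r$ on that cell, but the chance of being checked depends on the covariate. Our construction avoids this selection effect.

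## 3 Pricing policies

Our policies call a finite-armed contextual bandit algorithm. We use the following standard guarantee (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Chapter 4).

**EXP4.** There are $m$ steps, at most $K$ arms and at most $N$ experts. At each step the environment assigns an arm to each expert and a reward in $[0,1]$ to each arm. These may depend on the past. EXP4 independently draws an expert from a distribution $w_t$ determined by earlier steps, plays that expert's arm, and sees its reward. For every fixed expert, the expected total reward of EXP4 is at least that of the expert minus $\sqrt{2mK\ln N}$.

### 3.1 The LADDER policy

*Experts.* Take a $\delta$-net of $\mathcal H$ and subtract $2\delta$ from each member. The resulting set $\mathcal F$ lies in $\mathcal G$. For every $h\in\mathcal H$, some $f\in\mathcal F$ satisfies
$$h-3\delta\le f\le h-\delta.\tag{3}$$

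*Ladder.* For a phase $\omega\in[0,1)$, the *rungs* are the numbers $e^{\alpha(j+\omega)}$, $j\in\mathbb Z$. Define
$$q_\omega(v)=\begin{cases}\operatorname{sign}(v)\cdot(\text{the largest rung not exceeding }|v|),&|v|\ge\delta/4,\\ \delta/4,&|v|<\delta/4.\end{cases}$$
Let $K=\lfloor3\ell/\alpha\rfloor$. Let $S$ denote a random variable $e^{-\alpha U}$, with $U$ uniform on $[0,1]$. Thus $S\in[1-\alpha,1]$.

*One step with center $g$.* Observe $X_t$ and draw a fresh uniform phase $\omega_t$. Expert $f$ recommends the index
$$g(X_t)+q_{\omega_t}\big(f(X_t)-g(X_t)\big).$$
The distinct recommendations are the arms, and there are at most $K$ of them. EXP4 draws an expert $f_t$. The seller follows its recommendation and reports the revenue to EXP4.

*Rounds.* Start from any $g_0\in\mathcal G$. Round $k=0,1,\dots$ lasts $2^k$ steps, or the remaining horizon if that is shorter. It runs a new copy of EXP4 with center $g_k$. At its end, draw a time $\tau$ uniformly from the round and a fresh copy of $S$, and set
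$$g_{k+1}=g_k+S(f_\tau-g_k).$$
By convexity, every center lies in $\mathcal G$.

### 3.2 Variants of LADDER

*Self-centered LADDER.* When the customer distribution changes over time, a center that did well in the past may do badly now. This variant has no rounds. At each step it samples a center with almost the same distribution as the policy it is about to play.

*Guarded LADDER.* This variant first computes an optimistic estimate of $r^*$ that requires no condition on revenue. It then runs LADDER, and moves to a uniform price grid if revenue falls too far short of the estimate.

Appendix B defines both variants.

## 4 Regret analysis

Our main result is the following. Its proof is in Appendix C.

**Theorem 1.** Under A1, A2 and A3, LADDER with parameter $\alpha$ satisfies
$$\mathbb E[R_n]\le 30\sqrt{\frac{n\,\ell\ln N}{\alpha}}+2n\varepsilon+8 .$$
In particular, for a $d$-dimensional class with a quadratic peak at a target,
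$$\mathbb E[R_n]\le43\,\kappa^{1/4}\,\ell\sqrt{dn}+8.$$

First, the dependence on $n$, $d$, $\alpha$, $\varepsilon$ and $\kappa$ is optimal up to logarithms, until the bound reaches the assumption-free rate.

**Theorem 2.** Let $\psi(u)=\min(e^u,1)$, let $\mathcal X$ be the standard basis of $\mathbb R^d$, and let $\mathcal G=\{x\mapsto\theta^\top x:\theta\in[-1,0]^d\}$, with the default targets. There is an absolute constant $c>0$ such that the following hold for every pricing policy.

(a) If $n\ge8d$, $\alpha\le1/8$ and $\varepsilon\ge0$, then some distribution satisfying A3 has
$$\mathbb E[R_n]\ge c\min\big\{\sqrt{dn/\alpha}+n\varepsilon,\ d^{1/3}n^{2/3}\big\}.$$

(b) Let $0<\kappa_1\le1/64$ and $\kappa_2\ge68\kappa_1$, and let $n/d$ be large enough in terms of $\kappa_1,\kappa_2$. Then some distribution satisfying (2) in the $L^2(X_1)$ norm, with its peak at a target, has $\mathbb E[R_n]\ge c\,\kappa^{1/4}\sqrt{dn}$.

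The rate $\tilde O(d^{1/3}n^{2/3})$ is always attainable (see Appendix F.2). So the expression in (a) is the minimax regret under A3, up to logarithms. These are lower bounds for the model-free problem. We do not claim them for the smaller model with independent residuals.

Second, the exponent of $n$ does not depend on the dimension, even for irregular peaks. Suppose the gap lies between multiples of the $a$-th and $b$-th powers of the distance to the optimum, with $a\ge b$, and put $\nu=1/b-1/a$. Proposition 1(b) and Theorem 1 give regret
$$\tilde O\big(d^{1/(2+\nu)}n^{(1+\nu)/(2+\nu)}\big).$$
Treating the parameters as a generic continuum of arms gives the exponent $(1+d\nu)/(2+d\nu)$ instead (Bubeck et al., 2011).

Third, LADDER needs only a lower bound on $\alpha$. With the choice $\alpha=1/\ell$ it needs no tuning. It then has regret $\tilde O(\sqrt{n\ln N})$ for all large $n$, whenever A3 holds with $\varepsilon=0$ and some fixed positive $\alpha$.

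Finally, EXP4 enumerates the experts, which takes time exponential in $d$. Shah et al. faced the same cost and proposed scalable variants that rely on their valuation model. Some such additional structure is necessary.

The *noisy parity assumption* (see Blum et al., 1993) concerns samples $(X,\sigma)$ with $X$ uniform on $\{\pm1\}^d$. In one case $\sigma$ equals $\prod_{i\in T}X^{(i)}$, flipped with probability $1/4$, for a hidden uniformly random set $T$. In the other case $\sigma$ is an independent fair sign. The assumption is that no randomized polynomial-time algorithm distinguishes the two cases.

**Theorem 3.** Assume the noisy parity assumption and fix $c>0$. No policy running in time $\mathrm{poly}(d,n)$ has $\mathbb E[R_n]\le\mathrm{poly}(d)\,n^{1-c}$ on all log-linear instances that satisfy (2) in the maximum norm with $\kappa_1\ge1/8$ and $\kappa\le2(d+1)$.

Theorems 2 and 3 are proved in Appendix E. Appendix F states and proves the guarantees for the two variants.

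## Appendix A. Examples where A3 holds

Let $\mathcal G$ be the image of a convex set $\Theta$ under an affine map $\theta\mapsto g_\theta$. The choice $\Theta=\mathcal G$ is allowed. Fix a seminorm, and let $D(\theta)$ be the distance from $\theta$ to a set $\Theta^*\subset\Theta$ of optimal parameters. Assume this distance is attained.

**Proposition 1.**

(a) Suppose $\kappa_1D^2\le\Delta\le\kappa_2D^2$, and every point of $\Theta^*$ is within distance $\zeta\ge0$ of the parameter of a target. Then A3 holds with $\alpha=1/(2\sqrt\kappa)$ and $\varepsilon=2\kappa_2\zeta^2$.

(b) Suppose $\kappa_1D^a\le\Delta\le\kappa_2D^b$ with $a\ge b>0$, and every point of $\Theta^*$ gives a target. Then for every $\varepsilon>0$, A3 holds with
$$\alpha=\min\Big\{\tfrac12,\ \big(\tfrac{\varepsilon}{\kappa_2}\big)^{1/b}\big(\tfrac{\kappa_1}{2\varepsilon}\big)^{1/a}\Big\}.$$

(c) Suppose $\phi\le\Delta\le C\phi$ for a convex function $\phi$ on $\mathcal G$ and some $C\ge1$, and some target is optimal. Then A3 holds with $\alpha=1/(2C)$ and $\varepsilon=0$.

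*Proof.* (a) Let $\theta^*\in\Theta^*$ be nearest to $\theta$, and take a target within $\zeta$ of $\theta^*$. The final $\alpha$ fraction of the segment lies within $\zeta+\alpha D(\theta)$ of $\theta^*$. The gap there is at most
$$2\kappa_2\zeta^2+2\kappa_2\alpha^2D(\theta)^2\le\varepsilon+\Delta(g_\theta)/2.$$

(b) With target $g_{\theta^*}$ and $\Delta=\Delta(g_\theta)$, the gap is at most
$$\kappa_2\alpha^b(\Delta/\kappa_1)^{b/a}\le\varepsilon\big(\Delta/(2\varepsilon)\big)^{b/a}\le\varepsilon+\Delta/2.$$

(c) An optimal target $h$ has $\phi(h)\le0$. Hence $\Delta(g+s(h-g))\le C(1-s)\phi(g)\le C\alpha\Delta(g)$. ∎

Part (c) includes every concave $r$. Part (a) applies, by Taylor's theorem and compactness, whenever $\Theta\subset\mathbb R^d$ is compact, $r$ is $C^2$, and all maximizers are interior with negative definite Hessian. If one coordinate is an intercept, these maximizers are targets for large $n$. Heteroscedastic residuals, random coefficients and nonlinear covariate effects are all permitted.

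## Appendix B. Variants of LADDER: formal definitions

### B.1 Self-centered LADDER

Run one copy of EXP4 for all $n$ steps. At time $t$, start from a fixed $g^{(0)}\in\mathcal G$ and simulate
$$g^{(j+1)}=g^{(j)}+S_j\big(f^{(j)}-g^{(j)}\big),\qquad j=0,\dots,n-1.$$
Here the $f^{(j)}$ are drawn from $w_t$ and the $S_j$ are copies of $S$, all independently. Draw $J$ uniformly from $\{0,\dots,n-1\}$. Take one step as in Section 3.1 with center $g^{(J)}$.

### B.2 Guarded LADDER

The parameters are $\alpha$ and $\Lambda\ge1$. Assume that $\mathcal G$ also has a $\delta$-net $\mathcal F'$ of size at most $N$. Put $\eta=(\ln N/n)^{1/3}$ and $m=\lceil n\sqrt\eta\rceil$. Assume $\eta\le1/4$, since otherwise the bounds of Theorem 5 are trivial.

We use EXP4-IX (Neu, 2015), which follows the same protocol as EXP4. With probability at least $1-1/n$, its realized regret against the best expert over $m$ steps with $K'$ arms is $O(\sqrt{mK'\ln N}\,\ln n)$.

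*Stage 1.* Run EXP4-IX on $\mathcal F'$ for $m$ steps, as follows.

- At time $t$ put $u_f=f(X_t)-\delta$, and let $c_t$ be a median of $u_f$ under $f\sim w_t$.
- Form the grid $c_t\pm\delta(1+\sqrt\eta)^j$, $j\ge0$. Let $u_f^-\le u_f<u_f^+$ be consecutive grid points.
- The arm of $f$ is the cell $[u_f^-,u_f^+)$. There are $K'=O(\ell/\sqrt\eta)$ such cells.
- If $f$ is drawn, post $\psi(u_f^-)$ and report the optimistic reward $z_t=\psi(u_f^+)Y_t$.

Let $\bar z$ be the average of $z_1,\dots,z_m$.

*Stage 2.* Run LADDER. Stop when the sum of $\bar z-y_t$ over this stage first exceeds
$$Q=2\big(6\Lambda+\sqrt{\ln n}\big)n\eta.$$

*Stage 3.* For the remaining time run EXP4 on $\mathcal F'$. Expert $f$ recommends the price $\psi(f(X_t)-\delta)$, rounded down to a multiple of $\eta$. In this stage the seller posts the rounded price directly.

## Appendix C. Proof of Theorem 1

We state three lemmas, which are proved in Appendix D. The first says that the ladder is short, and that its relative rounding error has the same distribution at every point.

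**Lemma 1.** For each $\omega$, the map $q_\omega$ takes at most $K$ values on $[-2B,2B]$. There is a measurable function $S_v(\omega)$ such that
$$0\le q_\omega(v)-S_v(\omega)\,v\le\delta/2.$$
For each fixed $v$ and uniform $\omega$, $S_v(\omega)$ has the distribution of $S$.

The second lemma ties rounded policies to policies in $\mathcal G$. Let
$$\bar r_g(f)=\mathbb E\Big[y_1\Big(g(X_1)+q_\omega\big(f(X_1)-g(X_1)\big)\Big)\Big]$$
be the mean reward of expert $f$ when the center is $g$.

**Lemma 2.** For every distribution of $(X_1,V_1)$ and all $f,g,h\in\mathcal G$:

(a) $\bar r_g(f)\le\mathbb E\,r(g+S(f-g))+\delta/2$.

(b) If (3) holds, then $\bar r_g(f)\ge\mathbb E\,r(g+S(h-g))-3\delta$.

The third lemma describes one round. Put $a_k=\mathbb E\Delta(g_k)$ and $A=\sqrt{2K\ln N}$. Let $m_k$ be the length of round $k$, and $x_k$ its expected regret.

**Lemma 3.** We have $x_k\le m_k(a_k/2+\varepsilon+3\delta)+A\sqrt{m_k}$ and $a_{k+1}\le x_k/m_k+\delta/2$.

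Let $\varepsilon'=\varepsilon+4\delta$. Every round but the last has $m_k=2^k$, so Lemma 3 gives
$$a_{k+1}\le a_k/2+\varepsilon'+A2^{-k/2}.$$
Since $a_0\le1\le A$ and $3.5\le5/\sqrt2$, induction yields
$$a_k\le2\varepsilon'+5A2^{-k/2}.$$
Substituting into Lemma 3 and using $m_k\le2^k$,
$$x_k\le2\varepsilon'm_k+3.5A\,2^{k/2}.$$
Every round that starts has $2^k\le n$, so $\sum_k2^{k/2}\le(2+\sqrt2)\sqrt n$. Therefore
$$\mathbb E[R_n]\le2n\varepsilon+8+12A\sqrt n.$$
As $A\le\sqrt{6\ell\ln N/\alpha}$ and $12\sqrt6<30$, the first claim follows. The second follows from Proposition 1(a) and $\ln N\le d\ell$. ∎

## Appendix D. Proofs of lemmas used in Theorem 1

**Proof of Lemma 1.** For $|v|\ge\delta/4$ put $\xi=\alpha^{-1}\ln|v|-\omega$. The selected rung has $j=\lfloor\xi\rfloor$, so
$$q_\omega(v)=v\,e^{-\alpha(\xi-\lfloor\xi\rfloor)}.$$
For fixed $v$, the fractional part of $\xi$ is uniform. So we may take $S_v=e^{-\alpha(\xi-\lfloor\xi\rfloor)}$. For $|v|<\delta/4$ take $S_v=e^{-\alpha\omega}$. Then $|S_vv|\le\delta/4=q_\omega(v)$, which gives the stated inequality.

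As $|v|$ ranges over $[\delta/4,2B]$, $\xi$ ranges over an interval of length $\ell/\alpha$. Thus $q_\omega$ takes at most $2(\ell/\alpha+2)+1$ values. This is at most $3\ell/\alpha$, because $\ell/\alpha\ge2\ln16>5$. ∎

**Proof of Lemma 2.** Evaluate all functions at $X_1$. Let $S'=S_{f-g}(\omega)$ and $u=g+q_\omega(f-g)$. By Lemma 1, the conditional distribution of $S'$ given $(X_1,V_1)$ is that of $S$. Hence $S'$ is independent of $(X_1,V_1)$. It follows that for every $h\in\mathcal G$,
$$\mathbb E\,y_1\big(g+S'(h-g)\big)=\mathbb E\,r\big(g+S(h-g)\big).\tag{4}$$

(a) The index $g+S'(f-g)$ lies in $[u-\delta/2,u]$. By (1), its revenue is at least $y_1(u)-\delta/2$. Take expectations and apply (4) with $h=f$.

(b) Since $\tfrac12\le S'\le1$, (3) gives $S'(f-h)\in[-3\delta,-\delta/2]$. With Lemma 1,
$$u-\big(g+S'(h-g)\big)\in[-3\delta,0].$$
By (1), $y_1(u)\ge y_1(g+S'(h-g))-3\delta$. Now apply (4). ∎

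**Proof of Lemma 3.** Condition on the history before round $k$, which fixes $g_k$. Let $h$ be its target from A3, and let $f\in\mathcal F$ satisfy (3). Since $S\in[1-\alpha,1]$, Lemma 2(b) gives
$$\bar r_{g_k}(f)\ge r^*-\Delta(g_k)/2-\varepsilon-3\delta.$$
The EXP4 guarantee against $f$ proves the first inequality.

The expert $f_t$ is drawn independently of $(X_t,V_t,\omega_t)$, so $\mathbb E y_t=\mathbb E\,\bar r_{g_k}(f_t)$. Averaging over the round and using Lemma 2(a),
$$r^*-x_k/m_k=\mathbb E\,\bar r_{g_k}(f_\tau)\le\mathbb E\,r(g_{k+1})+\delta/2.$$
This is the second inequality. ∎

## Appendix E. Proofs of the lower bounds

Both proofs specify valuations through revenue curves. Let $\mathsf R:[-1,0]\to[1/8,1/3]$ be Lipschitz with $\mathsf R'\le1/8$ almost everywhere. Then $e^{-u}\mathsf R(u)$ is nonincreasing and lies in $[0,1]$. So it equals $\mathbb P(V\ge e^u)$ for some $V$ supported on $\{0\}\cup[e^{-1},1]$. The expected revenue at index $u\in[-1,0]$ is $\mathsf R(u)$. An index outside $[-1,0]$ gives the same feedback as the nearer endpoint, and no more revenue.

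### E.1 Proof of Theorem 2

*A family of instances.* Take an integer $k\ge2$ and positive numbers $w,\gamma$, and let $\rho=kw$. Assume
$$\rho\le\tfrac12,\qquad 0\le\lambda\le\tfrac1{16},\qquad\gamma\le\min\Big\{\frac w{16},\ \frac1{20}\sqrt{\frac{kd}n}\Big\}.\tag{5}$$
For $j=1,\dots,k$ let $c_j=-\tfrac12-\rho+(2j-1)w$, and define
$$\mathsf R_0(u)=\tfrac14-\lambda\big(|u+\tfrac12|-\rho\big)_+^2,\qquad \mathsf R_j(u)=\mathsf R_0(u)+\gamma\big(1-(u-c_j)^2/w^2\big)_+ .$$
These curves take values in $[15/64,17/64]$ and have slope at most $1/8$. Their purchase probabilities lie in $[1/5,3/4]$. The intervals $I_j=(c_j-w,c_j+w)$ are disjoint.

Let $X_t$ be uniform on the basis vectors $e_1,\dots,e_d$. Give type $e_i$ the curve $\mathsf R_{J_i}$, where the $J_i$ are independent and uniform on $\{1,\dots,k\}$. Then $r^*=1/4+\gamma$ and no price earns more. For type $e_i$, an index outside $I_{J_i}$ loses at least $\gamma$.

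*The average regret is at least $n\gamma/4$.* Fix $i$ and the curves of the other types. Let $\mathbb P_j$ be the law of the interaction, including the seller's random seed, when type $e_i$ has curve $\mathsf R_j$. Let $T_j$ count the times with $X_t=e_i$ and $u_t\in I_j$. Then $\sum_j\mathbb E_0T_j\le n/d$.

Purchase probabilities under $\mathbb P_0$ and $\mathbb P_j$ differ only at those times, and by at most $e\gamma$. The chain rule and the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le47\gamma^2\,\mathbb E_0T_j.$$

Let $E_{t,j}$ be the event that the seller would choose an index in $I_j$ if $e_i$ arrived at time $t$. It is determined by the seed and the earlier history, so it is independent of $X_t$. The inequalities of Pinsker and Jensen give
$$\frac1k\sum_{j=1}^k\mathbb P_j(E_{t,j})\le\frac1k+\sqrt{\frac{47\gamma^2n}{2kd}}\le\frac34 .$$
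Each pair $(t,i)$ thus contributes at least $\gamma/(4d)$ to the average regret. Some instance therefore has $\mathbb E[R_n]\ge n\gamma/4$.

It remains to choose the parameters. With $v=u-c_j$, the gap of curve $j$ at index $u$ is
$$\gamma\min(v^2/w^2,1)+\lambda\big(|u+\tfrac12|-\rho\big)_+^2.\tag{6}$$

*Part (a).* Take $\lambda=0$ and $w=1/(2k)$, where $2\le k\le k_0:=\lfloor(n/d)^{1/3}\rfloor$. Then $\sqrt{kd/n}\le1/k$, so (5) holds for every $\gamma\le\sqrt{kd/n}/32$. Also $w\ge2/n$, so the optimal policy is a target.

The gap (6) lies between $\gamma v^2$ and $4k^2\gamma v^2$. By Proposition 1(a), A3 holds with zero slack whenever $\alpha\le1/(4k)$. Take $k=\min\{\lfloor1/(4\alpha)\rfloor,k_0\}$ and $\gamma=\sqrt{kd/n}/32$. This gives regret at least a constant times $\min\{\sqrt{dn/\alpha},\,d^{1/3}n^{2/3}\}$.

If $\varepsilon>0$, we may instead take $k=k_0$ and $\gamma=\min\{\varepsilon,\sqrt{k_0d/n}/32\}$. All gaps are then at most $\varepsilon$, so A3 holds. The regret is at least a constant times $\min\{n\varepsilon,\,d^{1/3}n^{2/3}\}$. The larger of the two bounds proves (a).

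*Part (b).* Take
$$k=\lfloor\sqrt{\kappa/17}\rfloor,\qquad\gamma=\tfrac1{20}\sqrt{kd/n},\qquad\rho=\sqrt{\gamma/(16\kappa_1)},\qquad\lambda=4\kappa_1,$$
and $w=\rho/k$. For large $n/d$, (5) holds and the optimum is a target.

If $|v|\le4\rho$, the first term of (6) is at least $\gamma v^2/(16\rho^2)=\kappa_1v^2$. If $|v|>4\rho$, then $|u+\frac12|-\rho\ge|v|/2$, so the second term is at least $\kappa_1v^2$. In all cases (6) is at most
$$(\gamma/w^2+\lambda)v^2=(16k^2+4)\kappa_1v^2\le\kappa_2v^2.$$
Averaging over types gives (2). The regret is at least $\sqrt{kdn}/80$. ∎

### E.2 Proof of Theorem 3

Let $M=\pi(d+1)$ and $\lambda=1/(8M)$. On $\{\pm1\}^d$ consider the log-prices
$$g(x)=-\tfrac12+(b+\theta^\top x)/M,\qquad b\in[-\tfrac\pi2,\tfrac\pi2],\quad\theta\in[0,\tfrac\pi2]^d.$$
They lie in $[-1,0]$. Fix $j\in\{0,1,2,3\}$. From a sample $(X,\sigma)$, simulate a customer with covariate $X$ and revenue curve
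$$\mathsf R(u)=\tfrac14+\lambda\sigma\cos\big(M(u+\tfrac12)-j\pi/2\big).$$
If $\sigma$ is an independent fair sign, every pricing policy earns at most $1/4$ per customer in expectation.

Suppose instead that $\sigma$ is a noisy parity on $T$, and that $j\equiv|T|\pmod 4$. Let $\theta^*=\frac\pi2\mathbf 1_T$. Independence of the coordinates gives
$$\mathbb E\big[\sigma e^{\mathrm i\theta^\top X}\big]=\tfrac12\,\mathrm i^{|T|}\prod_{l=1}^d\cos(\theta_l-\theta_l^*).$$
Consequently
$$r(g)=\tfrac14+\tfrac\lambda2\cos b\,\prod_{l=1}^d\cos(\theta_l-\theta_l^*).$$
Every coordinate of $v=(b,\theta-\theta^*)$ lies in $[-\pi/2,\pi/2]$. On that interval $x^2/3\le1-\cos x\le x^2/2$, so
$$\tfrac\lambda6\|v\|_\infty^2\le\Delta(g)\le\tfrac\lambda4\|v\|_2^2 .$$
The coefficients of $g$ differ from the optimal ones by $v/M$. Hence (2) holds in the maximum norm with $\kappa_1=M/48\ge1/8$ and $\kappa=3(d+1)/2$.

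A policy with the stated regret would earn at least $1/4+\lambda/4$ per customer in expectation, for some $n=\mathrm{poly}(d)$. For each $j$, run it independently $O(\lambda^{-2})$ times and compare the average revenue with $1/4+\lambda/8$. By Hoeffding's inequality, this distinguishes the two cases in polynomial time. ∎

## Appendix F. Extensions

### F.1 Adversarial covariates

Here the distribution $P_t$ of $(X_t,V_t)$ may depend on everything that happened before time $t$. It does not depend on the seller's fresh randomness at time $t$. In particular, an adversary may choose both the covariate and the demand curve.

Let $r_t$ be expected revenue under $P_t$. Fix $g^*\in\mathcal G$, and put $\Delta_t(g)=r_t(g^*)-r_t(g)$ and $R_n=\sum_t(r_t(g^*)-y_t)$.

**A4.** There is one fixed $h\in\mathcal H$ such that, almost surely, $\Delta_t(g+s(h-g))\le\Delta_t(g)/2+\varepsilon$ for all $t$, all $g\in\mathcal G$ and all $s\in[1-\alpha,1]$.

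**Theorem 4.** Under A2 and A4, Self-centered LADDER satisfies
$$\mathbb E[R_n]\le5\sqrt{n\ell\ln N/\alpha}+2n\varepsilon+8.$$

*Proof.* Write $\mathbb E_t$ for expectation given the past and $P_t$. Let $a_t=\mathbb E_t\Delta_t(g^{(J)})$ and $x_t=r_t(g^*)-\mathbb E_ty_t$. Since $J$ is uniform, the sum over its values telescopes:
$$a_t-\mathbb E_t\Delta_t(g^{(J+1)})=\tfrac1n\,\mathbb E_t\big[r_t(g^{(n)})-r_t(g^{(0)})\big]\le\delta.$$
The policy $g^{(J)}+S(f_t-g^{(J)})$ has the same conditional distribution as $g^{(J+1)}$. Lemma 2(a), applied to $P_t$, gives
$$x_t\ge\mathbb E_t\Delta_t(g^{(J+1)})-\delta/2\ge a_t-3\delta/2.$$

Let $f\in\mathcal F$ satisfy (3) for the target $h$ of A4. By Lemma 2(b), its conditional mean reward is at least $r_t(g^*)-a_t/2-\varepsilon-3\delta$. The EXP4 guarantee yields
$$\mathbb E[R_n]\le\tfrac12\sum_t\mathbb Ea_t+n\varepsilon+3+\sqrt{2nK\ln N}\le\tfrac12\mathbb E[R_n]+n\varepsilon+\tfrac{15}4+\sqrt{2nK\ln N}.$$
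Rearrange and use $K\le3\ell/\alpha$. ∎

Shah et al. conjectured square-root regret for adversarial covariates when their quadratic bounds hold at every covariate. That hypothesis implies A4, by Section 2.4 and the proof of Proposition 1(a). Theorem 4 therefore gives the conjectured rate.

More generally, suppose each customer's revenue curve has a quadratic peak at $g^*(X_t)$ on a fixed interval of indices, with fixed constants $\kappa_1,\kappa_2$. Suppose $g^*$ lies in a class whose $\zeta$-nets have size $N(\zeta)$. Let $\mathcal G$ consist of all measurable functions into that interval. Let $\mathcal H$ be a $\zeta$-net, raised where necessary to stay $2\delta$ above the lower endpoint. Proposition 1(a) and Theorem 4 give
$$\mathbb E[R_n]=\tilde O\Big(\inf_{\zeta\ge\delta}\big\{n\zeta^2+\sqrt{n\ln N(\zeta)}\big\}\Big).$$

For Lipschitz optimal prices in dimension $d$, this is the rate $n^{(d+2)/(d+4)}$ of Chen and Gallego (2021). For a $(\beta-1)$-smooth function of a bounded linear index, with $\beta\ge2$, we have $\ln N(\zeta)=O(\zeta^{-1/(\beta-1)}+d\ln(1/\zeta))$. This gives the rate of Fan et al. (2026). In both cases the demand curves may otherwise change arbitrarily between customers, although our policy is not computationally efficient.

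### F.2 Guarding against failure of A3

**A5.** Almost surely, $u\mapsto\mathbb E[y_1(u)\mid X_1]$ is $L$-Lipschitz, with $L\ge1$. There are $g^*\in\mathcal G$ and $\mu>0$ such that $\Delta(g)\ge\mu\,(\mathbb E|g(X_1)-g^*(X_1)|)^2$ for all $g\in\mathcal G$.

**Theorem 5.** Under A1 and A2 alone, Guarded LADDER satisfies
$$\mathbb E[R_n]=\tilde O\big((\Lambda+B)\,n^{2/3}(\ln N)^{1/3}\big).$$
If A3 and A5 also hold and $\Lambda\ge\max(L,L^2/\mu)$, then the same policy satisfies
$$\mathbb E[R_n]=\tilde O\big((\Lambda+\alpha^{-1/2})\sqrt{n\ln N}\big)+O(n\varepsilon).$$

Thus one policy attains both rates of Kleinberg and Leighton, now with covariates and no model.

*Proof.* We use the relations $\delta\le\eta$, $m^{-1/2}\le\eta$, $m\eta\le2\sqrt{n\ln N}$ and $\sqrt{mK'\ln N}=\tilde O(m\eta)$. The grid of Stage 1 satisfies
$$u_f^+-u_f^-\le\sqrt\eta\,|u_f-c_t|+2\delta.\tag{7}$$
The optimistic reward of expert $f$ lies between $y_t(u_f)$ and $y_t(u_f^-)+(u_f^+-u_f^-)$.

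By (1), some $f\in\mathcal F'$ has $r(f-\delta)\ge r^*-3\delta$. The EXP4-IX guarantee and Hoeffding's inequality for this expert give
$$\mathbb E(r^*-\bar z)_+=\tilde O(\eta).\tag{8}$$
The same expert loses at most $\eta$ per step from rounding in Stage 3. Given that Stage 3 starts, its expected regret is therefore at most
$$3+n\eta+\sqrt{2n(1/\eta+1)\ln N}=O(n\eta).\tag{9}$$

*First claim.* By (7) and (8), Stage 1 costs at most $\tilde O(m\eta)+m(2B\sqrt\eta+2\delta)=\tilde O(Bn\eta)$. By its stopping rule, Stage 2 costs at most $Q+1+n\,\mathbb E(r^*-\bar z)_+=\tilde O(\Lambda n\eta)$. Adding (9) proves the claim.

*Second claim, Stage 1.* Condition on the past before time $t$. Let
$$\rho_t=\sum_fw_t(f)\,\mathbb E|f(X_1)-g^*(X_1)|,\qquad e_t=r^*-\mathbb E_tz_t,$$
and let $W_t$ be the conditional expected width of the cell played. A median minimizes mean absolute deviation. Comparing $c_t$ with $g^*(X_t)-\delta$ in (7) therefore gives
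$$W_t\le\sqrt\eta\,\rho_t+2\delta.$$
By A5 and Jensen's inequality,
$$\mathbb E_tz_t\le\sum_fw_t(f)r(f)+L\delta+(L+1)W_t\le r^*-\mu\rho_t^2+2L\sqrt\eta\,\rho_t+5L\delta.$$
So $e_t\ge\mu\rho_t^2-2L\sqrt\eta\,\rho_t-5L\delta$. Maximizing the relevant quadratics in $\rho_t$ gives
$$-e_t\le\frac{L^2\eta}\mu+5L\delta\le6\Lambda\eta,\qquad W_t-e_t\le\frac{(2L+1)^2\eta}{4\mu}+7L\delta\le10\Lambda\eta.\tag{10}$$
The conditional regret at time $t$ is at most $e_t+W_t\le2e_t+10\Lambda\eta$. Summing and using (8), Stage 1 costs $\tilde O(\Lambda m\eta)=\tilde O(\Lambda\sqrt{n\ln N})$.

*Second claim, Stages 2 and 3.* Extend the run of LADDER in Stage 2 to $n$ steps, without stopping and with fresh customers. Let $Z\ge0$ be the largest partial sum of $r^*-y_t$ in this run, including the empty sum.

By Lemma 2(a), each term has conditional mean at least $-\delta/2$. So every partial sum of the conditional means is at most their total plus $1/2$. By Doob's inequality, the martingale part has expected maximum at most $\sqrt n$. Theorem 1 now gives
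$$\mathbb EZ\le30\sqrt{n\ell\ln N/\alpha}+2n\varepsilon+9+\sqrt n .$$
Stage 2 costs at most $\mathbb EZ$.

By (10) and the Azuma–Hoeffding inequality, $n(\bar z-r^*)\le Q/2$ with probability at least $1-1/n$. On that event, Stage 3 starts only if $Z>Q/2$. By Markov's inequality and (9), its expected cost is at most
$$\big(1/n+2\,\mathbb EZ/Q\big)\cdot O(n\eta)=O(1+\mathbb EZ).$$
Adding the three stages proves the second claim. ∎
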